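# The Exact Order of the Optimal Loss in Sequential Discrimination of Pure Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

In the POMDP formulation of sequential quantum state discrimination, an agent measures at most $H$ copies one at a time, pays $c$ per copy, and earns $1$ for a correct declaration. We ask how fast the optimal value approaches $1$, and answer this up to constant factors for every finite ensemble of pure states. If $F$ is the largest pairwise fidelity, the loss has order $H^{\kappa}F^H+\sqrt{cHF^H}+c$, uniformly in $H$ and $c$. The exponent is $\kappa=F$ if $F\ge 1/2$ and three of the states span a qubit and have pairwise fidelity $F$. Otherwise $\kappa=0$. Thus, at zero cost, adaptive single-copy measurements either match collective measurements up to a constant or lose a factor of order $H^F$. Measuring two copies at a time always removes this factor. We also show that projective measurements lose a factor of order $H$ on the trine. Finally, every Dolinar-like receiver for ternary phase-shift keying misses the Helstrom limit by a factor at least proportional to the photon number.

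## 1 Introduction

Quantum state discrimination (QSD) asks for the label of a state drawn from a known ensemble [1]. An experimenter with several copies and no quantum memory must measure them in turn and decide when to stop. Jeong, Ji, Jang and Jeong [2] write this task as a finite-horizon partially observable Markov decision process (POMDP). They bound the error of a grid approximation to its Bellman recursion and compute the trine value function at horizon two.

Here we ask how the exact value $V_0$ depends on the horizon $H$ and the measurement cost $c$. Additive grid estimates cannot settle this, since $1-V_0$ may be exponentially small. For pure states with largest pairwise fidelity $F$, a collective measurement of $H$ copies errs with probability $\Theta(F^H)$. For single-copy policies, the best general upper bound we know is $O(H^{M-2}F^H)$, where $M$ is the number of hypotheses [3].

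Our main result, Theorem 6.1, closes this gap:

$$
1-V_0\;\asymp\;H^{\kappa}F^H+\sqrt{cHF^H}+c,\qquad \kappa\in\{0,F\}.
$$

The value of $\kappa$ is decided by triples of states, however large the ensemble. For example, at $c=0$ the four BB84 states have error $\Theta(2^{-H})$, whereas $|0\rangle,|+\rangle,|{+\mathrm i}\rangle$ have error $\Theta(\sqrt H\,2^{-H})$.

The fractional exponent comes from two competing losses. For three equidistant qubit states, every step on which all three hypotheses remain possible adds to the final error. When $F\ge1/2$, removing a hypothesis is also expensive. Suppressing the first loss by a factor $K^{(1-F)/F}$ multiplies another part of the error by $K$. The sum $K+HK^{-(1-F)/F}$ is smallest at $K\asymp H^F$. The main work is to show that no adaptive policy improves on this balance.

Section 2 fixes the model, and Section 3 reviews earlier work and proves a two-state bound. Section 4 constructs the policies. Section 5 proves the three-state lower bound, and Section 6 combines the estimates. Sections 7 and 8 treat trine states and ternary coherent states, and Section 9 concludes.

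## 2 Model Formulation for Pure-State Sequential QSD

### 2.1 Hidden state, actions, and loss

Let $\psi_1,\dots,\psi_M$ be distinct pure states, not all mutually orthogonal. Put

$$
G_{ij}=\langle\psi_i|\psi_j\rangle,\qquad F_{ij}=|G_{ij}|^2,\qquad F=\max_{i\ne j}F_{ij}\in(0,1).
$$

The hidden label is drawn from a prior $b$ with full support. At each stage the agent either declares a label or pays $c\in[0,1]$ to measure one fresh copy. It may use any POVM with finitely many outcomes, and it must declare after at most $H$ measurements. This is the model of [2] with an unrestricted measurement family.

Write $P_i$ and $\mathbb E_i$ for probability and expectation under hypothesis $i$, and $\tau$ for the number of copies used. The Bellman value satisfies

$$
L_H(c):=1-V_0(b)=\inf_{\pi}\sum_i b(i)\bigl(P_i(\mathrm{err})+c\,\mathbb E_i\tau\bigr),
$$

where $\pi$ ranges over deterministic history-dependent policies. Constants in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ may depend on the ensemble and the prior, and on nothing else.

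### 2.2 Histories and likelihood vectors

For a history $v$ of length $|v|$, let $w_i(v)$ be its probability under hypothesis $i$. At the start, $w=(1,\dots,1)$. An outcome $o$ with likelihoods $p_i=\langle\psi_i|E_o|\psi_i\rangle$ replaces $w$ by the coordinatewise product $w\circ p$. We suppress the dependence of $p$ on $o$.

The Cauchy–Schwarz inequality gives the standard fidelity bound [4]

$$
\sum_o\sqrt{p_ip_j}\;\ge\;\Bigl|\sum_o\langle\psi_i|E_o|\psi_j\rangle\Bigr|=\sqrt{F_{ij}}. \tag{1}
$$

### 2.3 Critical triples

An *equilateral qubit triple* consists of three distinct states that span a two-dimensional space and have equal pairwise fidelities. Such a triple in the ensemble is *critical* if its common fidelity is the maximal value $F$ and $F\ge1/2$. Define

$$
\kappa=\begin{cases}F&\text{if the ensemble contains a critical triple},\\ 0&\text{otherwise.}\end{cases}
$$

## 3 Positioning and Comparison with Collective QSD

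For two pure states, adaptive single-copy measurements attain the collective minimum error exactly [5, 6]. For several pure states, Nussbaum and Szkoła [7] showed that the collective error exponent is $-\log F$. Cheng and Liu [8] have since determined the collective error up to constant factors, also for mixed states.

The closest earlier work is that of Nair, Guha and Tan [3], which builds on Bondurant's receiver [9]. Their policy tests one hypothesis until it is refuted and then moves to the next. It attains the collective exponent, with the prefactor bound $O(H^{M-2})$ quoted above. Our policies keep their idea of successive elimination, but also try to exclude competitors of the tested hypothesis.

A strict gap between sequential and collective measurements is known for two copies of the trine, the example of Peres and Wootters [10]; see [11–13]. Non-projective measurements are also known to help in that example [14]. Nakahira, Kato and Usuda [15] obtained a numerical gap for ternary coherent states by splitting the signal into two parts. We know of no earlier proof that the ratio of the two errors can be unbounded for copies of a fixed pure ensemble.

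The expected number of copies needed for two hypotheses without a deadline was studied in [16]. With a deadline, the fidelity bound already gives the following estimate.

**Proposition 3.1 (Two-state lower bound).** *There is $C>0$ such that $L_H(c)\ge C\bigl(F^H+\sqrt{cHF^H}+c\bigr)$ for all $H\ge1$ and $c\in[0,1]$.*

*Proof.* Let $F_{12}=F$ and fix a policy. Put $e=P_1(\mathrm{err})+P_2(\mathrm{err})$ and $\vartheta=\mathbb E_1\tau+\mathbb E_2\tau$. It suffices to bound $e+c\vartheta$ below by a constant multiple of each of the three terms.

By (1), replacing a history by its children does not decrease the sum of $F^{-|v|/2}\sqrt{w_1w_2}$. Summing over terminal histories and applying Cauchy–Schwarz,

$$
1\le\Bigl(\sum_v\min(w_1,w_2)\Bigr)\Bigl(\sum_vF^{-|v|}\max(w_1,w_2)\Bigr)\le e\,\bigl(\mathbb E_1F^{-\tau}+\mathbb E_2F^{-\tau}\bigr).
$$

Hence $e\ge F^H/2$.

Convexity gives $F^{-\tau}\le1+(\tau/H)F^{-H}$, so either $e\ge1/4$ or $e\vartheta\ge HF^H/2$. In the first case $e$ dominates $\sqrt{cHF^H}$ up to a constant, because $HF^H$ is bounded. In the second, $e+c\vartheta\ge\sqrt{2cHF^H}$.

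Finally, a policy that stops at once has $e\ge1$, and every other policy has $\vartheta\ge2$. Thus $e+c\vartheta\ge c$. ∎

## 4 Exclusion Policies

Our policies maintain a set $S$ of hypotheses not yet excluded and a *leader* in $S$. The leader is declared if time runs out. We label it $1$. Throughout this section, $F$ and $\kappa$ refer to the full ensemble.

### 4.1 Exclusion Measurements

For $k\in S\setminus\{1\}$, choose $N_k\succeq0$ with $N_k\psi_k=0$, and put $N=\sum_kN_k$. Let $\lambda\ge0$ be such that $D=I-\lambda N$ is positive definite. Define

$$
E_k=\lambda N_k\quad(k\ne1),\qquad E_?=\frac{D|\psi_1\rangle\langle\psi_1|D}{\langle\psi_1|D|\psi_1\rangle},\qquad E_1=D-E_?.
$$

Cauchy–Schwarz for the form $\langle\cdot|D|\cdot\rangle$ gives $E_1\succeq0$, so this is a POVM. Since $E_1\psi_1=0$, every outcome $k\in S$ excludes hypothesis $k$. We call this an *exclusion measurement*.

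Under hypothesis $j$, the inconclusive outcome has probability

$$
q_j(\lambda)=\frac{|\langle\psi_1|D|\psi_j\rangle|^2}{\langle\psi_1|D|\psi_1\rangle}.
$$

In particular,

$$
q_j(0)=F_{1j},\qquad q_j'(0)=F_{1j}\langle\psi_1|N|\psi_1\rangle-2\operatorname{Re}\bigl(\overline{G_{1j}}\langle\psi_1|N|\psi_j\rangle\bigr). \tag{2}
$$

**Lemma 4.1 (Reduction to two or three states).** *If $|S|\ge2$, then after relabeling the non-leaders and choosing phases, one of the following holds.*

*(a) Some exclusion measurement has $q_1<1$ and $q_j<F$ for all $j\in S\setminus\{1\}$.*

*(b) $S=\{1,2\}$ and $G_{12}=\sqrt F$.*

*(c) $S=\{1,2,3\}$, these states span a two-dimensional space, $F\ge1/2$, and*

$$
G_{12}=G_{13}=\sqrt F,\qquad G_{23}=F+(1-F)e^{\mathrm i\varphi},\qquad 1-\cos\varphi\ge\frac1{2F}.
$$

*Proof.* We obtain (a), for small $\lambda>0$, in three situations. Unspecified operators $N_k$ are zero. In each situation $\langle\psi_1|N|\psi_1\rangle>0$, so $q_1<1$.

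First suppose $F_{1k}<F$ for some $k\in S$. Take $N_k=I-|\psi_k\rangle\langle\psi_k|$. If $F_{1j}<F$, then $q_j<F$ by continuity. If $F_{1j}=F$, then $j\ne k$ and $|G_{kj}|\le\sqrt F$, so (2) gives

$$
q_j'(0)=-F-FF_{1k}+2\operatorname{Re}(\overline{G_{1j}}G_{1k}G_{kj})\le-F\bigl(1-\sqrt{F_{1k}}\bigr)^2<0.
$$

We may therefore assume $G_{1j}=\sqrt F$ for every non-leader $j$.

Next suppose that $\psi_1,\psi_2,\psi_3$ are linearly independent for some non-leaders $2,3$. Choose $\zeta$ with

$$
\langle\zeta|\psi_1\rangle=0,\qquad \langle\zeta|\psi_2\rangle=-\sqrt F,\qquad \langle\zeta|\psi_3\rangle=\sqrt F.
$$

Take $N_2=|\psi_1+\zeta\rangle\langle\psi_1+\zeta|$ and $N_3=|\psi_1-\zeta\rangle\langle\psi_1-\zeta|$. Then $N\psi_1=2\psi_1$, so $q_j=(1-2\lambda)F$ for every non-leader.

Third, suppose $\operatorname{Re}G_{23}<F$ for some non-leaders $2,3$. For $k=2,3$ take $N_k=|\chi_k\rangle\langle\chi_k|$, where $\chi_k=\psi_1-\sqrt F\psi_k$. By (2), $N_k$ contributes

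$$
F(1-F)\bigl(2\operatorname{Re}G_{kj}-1-F\bigr)
$$

to $q_j'(0)$. For a non-leader $j\notin\{2,3\}$ both contributions are negative. For $j\in\{2,3\}$ their sum is $2F(1-F)(\operatorname{Re}G_{23}-F)<0$.

Suppose none of these situations occurs. If $|S|=2$, we have (b). Otherwise all states of $S$ lie in one two-dimensional space. The non-leaders then have the form $\psi_j=\sqrt F\psi_1+\sqrt{1-F}\,e^{\mathrm i\varphi_j}\psi_1^\perp$.

Let $\varphi\in[0,\pi]$ be the angular distance between $\varphi_j$ and $\varphi_k$. The condition $\operatorname{Re}G_{jk}\ge F$ says $\varphi\le\pi/2$. The condition

$$
F_{jk}=1-2F(1-F)(1-\cos\varphi)\le F
$$

says $1-\cos\varphi\ge1/(2F)$. Hence $F\ge1/2$ and $\varphi\in(\pi/3,\pi/2]$.

For three points on a circle, either the three distances sum to $2\pi$ or one is the sum of the other two. Neither is possible in this range. So there are exactly two non-leaders, and (c) holds. ∎

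Alternative (a) removes a hypothesis while changing the error by only a constant factor. This is why the final exponent does not grow with $M$.

### 4.2 The Remaining Two- and Three-State Problems

In cases (b) and (c), take $N=N_2=I-|\psi_2\rangle\langle\psi_2|$ and $\lambda=\eta/(1-F)$, with $0\le\eta<1-F$. On the pair $\{1,2\}$ this is the familiar biased unambiguous measurement [17]. Direct substitution gives

$$
q_1=1-\eta,\qquad q_2=\frac F{1-\eta},\qquad q_3=\frac F{1-\eta}-2F\eta(1-\cos\varphi)\le\frac F{1-\eta}-\eta,
$$

where $q_3$ concerns case (c) only. Put $\beta=2(1-F)/F$. Since $1-\eta>F$, the last bound implies $q_3\le F\exp(-\beta\eta/2+\eta^2/F)$.

For a parameter $K\ge1$, let $\ell=\lceil\sqrt K\rceil$ and $t_0=2/(1-F)$. The *$K$-schedule* uses at step $t$ the strength

$$
\eta_t=\frac2{t+t_0}\quad(t\le\ell),\qquad \eta_t=0\quad(t>\ell).
$$

Let $Q_j(t)$ be the probability under $j$ that the first $t$ outcomes are inconclusive, and put $u_t=1+\min(t,\ell)$. We have $\sum_{s\le t}\eta_s=2\log u_t+O(1)$ and $\sum_s\eta_s^2=O(1)$. Therefore, uniformly in $t$ and $K$,

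$$
Q_1(t)=O(u_t^{-2}),\qquad Q_2(t)=O(u_t^2F^t),\qquad Q_3(t)=O(u_t^{-\beta}F^t). \tag{3}
$$

Suppose the schedule runs until its first conclusive outcome, for at most $n$ steps. By (3), its expected duration under each hypothesis is

$$
\sum_{t<n}Q_j(t)=O(1+n/K). \tag{4}
$$

**Lemma 4.2 (Two states).** *Let $S=\{1,2\}$, $n\ge0$ and $K\ge1$. There is a policy of horizon $n$ with*

$$
P_1(\mathrm{err})=0,\qquad P_2(\mathrm{err})=O(KF^n),\qquad \mathbb E_j\tau=O(1+n/K)\quad(j=1,2).
$$

*If $F_{12}<F$, the second bound improves to $\tilde F^{\,n}$ for a constant $\tilde F<F$.*

*Proof.* If $F_{12}<F$, repeat the measurement of Lemma 4.1(a) and take $\tilde F=q_2$. Otherwise run the $K$-schedule and use (3) and (4). In both cases a conclusive outcome identifies the state, and the policy declares $1$ if none occurs. ∎

**Lemma 4.3 (Three states).** *In case (c), for $n\ge0$ and $K\ge\max(1,n^\kappa)$, there is a policy of horizon $n$ with*

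$$
P_1(\mathrm{err})=0,\qquad P_j(\mathrm{err})=O(KF^n),\qquad \mathbb E_j\tau=O(1+n/K)\quad(j\in S).
$$

*Proof.* Run the $K$-schedule until its first conclusive outcome, and continue as follows.

1. If $2$ is excluded at step $t$, apply Lemma 4.2 to $\{1,3\}$ with leader $1$, horizon $n-t$ and parameter $K$.
2. If $1$ is excluded at step $t$, apply it to $\{2,3\}$ with leader $2$, horizon $n-t$ and parameter $K_t=\max(1,KF^{t/2})$.
3. If all $n$ outcomes are inconclusive, declare $1$.

There is no error under hypothesis $1$. Under hypothesis $2$, an error occurs only in branch 3, which has probability $Q_2(n)=O(KF^n)$.

Under hypothesis $3$, branch 3 has probability $O(F^n)$. Branch 1 starts at step $t$ with probability at most $Q_3(t-1)\eta_t/(1-F)$. Its contribution to the error is

$$
O\Bigl(KF^n\sum_{t\le\ell}t^{-1-\beta}\Bigr)=O(KF^n).
$$

If $F_{23}<F$, branch 2 contributes $O\bigl(\sum_{t\le n}F^t\tilde F^{\,n-t}\bigr)=O(F^n)$. If $F_{23}=F$, the triple is critical, so $\kappa=F$ and $n\le K^{1/F}$. Branch 2 then contributes

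$$
O\Bigl(F^n\sum_{t\le n}K_tu_{t-1}^{-\beta}\Bigr)=O\bigl(F^n(K+\ell+n\ell^{-\beta})\bigr)=O(KF^n),
$$

because $n\ell^{-\beta}\le K^{1/F}K^{-(1-F)/F}=K$.

By (4) and Lemma 4.2, the initial phase and branch 1 take expected time $O(1+n/K)$. Branch 2 occurs only under hypotheses $2$ and $3$, and starts at step $t$ with probability $O(t^2F^t)$. It adds expected time

$$
O\Bigl(\sum_t t^2F^t\bigl(1+nF^{-t/2}/K\bigr)\Bigr)=O(1+n/K).\qquad∎
$$

### 4.3 Policies for Arbitrary Ensembles

**Theorem 4.4 (Upper bound).** *For every set $S$ with leader $1$, every $n\ge0$ and every $K\ge1$, there is a policy of horizon $n$ with*

$$
P_1(\mathrm{err})=0,\qquad P_j(\mathrm{err})=O\bigl((K+n^\kappa)F^n\bigr),\qquad \mathbb E_j\tau=O(1+n/K)\quad(j\in S).
$$

*Proof.* We induct on $|S|$. For a singleton, declare at once. Case (b) of Lemma 4.1 follows from Lemma 4.2. Case (c) follows from Lemma 4.3 with parameter $K+n^\kappa$.

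In case (a), repeat the exclusion measurement. If $k$ is excluded at step $t$, apply the induction hypothesis to $S\setminus\{k\}$ with horizon $n-t$. Keep the leader unless $k=1$, in which case choose any new leader. If all outcomes are inconclusive, declare $1$.

There is no error under hypothesis $1$. For $j\ne1$, since $q_j<F$,

$$
P_j(\mathrm{err})\le q_j^n+\sum_{t=1}^nq_j^{t-1}\,O\bigl((K+n^\kappa)F^{n-t}\bigr)=O\bigl((K+n^\kappa)F^n\bigr).
$$

Under any $j\in S$, the initial phase adds at most $1/(1-q_j)=O(1)$ to the expected time. ∎

## 5 Lower Bounds for Equilateral Qubit Triples

In this section $\psi_1,\psi_2,\psi_3$ is any equilateral qubit triple, and $F$ is its common fidelity. We compress every POVM to the span of the triple and refine it into nonzero rank-one effects. This loses no generality, because a policy can ignore the extra information.

We use three functions of the likelihood vector $w$. Each is bounded below, outcome by outcome, so that the completeness relation can be applied. This is the usual dual method for sequential measurements [12, 15]. The new ingredient is a choice of functions that can be iterated for any number of steps.

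### 5.1 Measurement Outcomes as Triangles

The three vectors satisfy a nontrivial linear relation. Projecting it onto the orthogonal complement of each vector shows that its coefficients have equal modulus. After a change of phases,

$$
\psi_1+\psi_2+\psi_3=0.
$$

Thus $\operatorname{Re}G_{ij}=-1/2$ for $i\ne j$, and $F\ge1/4$. After possibly exchanging two labels,

$$
G_{12}=G_{23}=G_{31}=G:=\frac{-1+\mathrm i\sigma}2,\qquad \sigma=\sqrt{4F-1}.
$$

For an effect $|\phi\rangle\langle\phi|$, the amplitudes $f_j=\langle\phi|\psi_j\rangle$ sum to zero. They form a triangle in the complex plane whose squared side lengths are the likelihoods $p_j$. For $\{i,j,k\}=\{1,2,3\}$, put

$$
\Sigma=p_1+p_2+p_3,\qquad a_k=p_i+p_j-p_k,\qquad T=2\operatorname{Im}(\overline{f_1}f_2).
$$

Then $|T|$ is four times the area of the triangle. For $(i,j,k)$ in cyclic order,

$$
z_k:=\overline{f_i}f_j=\frac{-a_k+\mathrm iT}2.
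$$

Completeness of the POVM gives

$$
\sum_op_j=1,\qquad\sum_oz_k=G,\qquad\sum_oa_k=1,\qquad\sum_oT=\sigma. \tag{5}
$$

From $|z_k|^2=p_ip_j$ we obtain Heron's formula $T^2=4\sum_{i<j}p_ip_j-\Sigma^2$. It implies

$$
\sum_ka_k^2=\Sigma^2-2T^2,\qquad \Sigma^2-3T^2=2\sum_{i<j}(p_i-p_j)^2\ge0. \tag{6}
$$

### 5.2 The Loss from Keeping Three Hypotheses

Define

$$
X(w)=\sum_{i<j}\frac{w_iw_j}{w_i+w_j},\qquad m(w)=\Bigl(\frac1{w_1}+\frac1{w_2}+\frac1{w_3}\Bigr)^{-1},
$$

extended continuously to vectors with zero coordinates. If the ordered coordinates are $w_{\max}\ge w_{\rm mid}\ge w_{\min}$, then

$$
\tfrac12w_{\rm mid}\le X(w)\le\tfrac32(w_{\rm mid}+w_{\min}),\qquad m(w)\ge\tfrac13w_{\min}. \tag{7}
$$

So $X$ is comparable to the error of stopping, and $m$ measures the weight of the least likely hypothesis.

**Lemma 5.1 (One-step loss).** *There is $\gamma>0$, depending only on $F$, such that for every $w\ge0$ and every rank-one POVM,*

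$$
\sum_oX(w\circ p)\ge FX(w)+\gamma\,m(w).
$$

*For $F\ge1/2$ one may take $\gamma=(1-F)/4$.*

*Proof.* By continuity, assume $w>0$. Put $\bar p_k=(w_ip_i+w_jp_j)/(w_i+w_j)$, so that $0<\bar p_k\le\Sigma$. An outcome multiplies the $\{i,j\}$ term of $X$ by $|z_k|^2/\bar p_k$. Expanding the square and using (5),

$$
\sum_o\frac{|z_k|^2}{\bar p_k}=F+e_k,\qquad e_k:=\sum_o\frac{|z_k-G\bar p_k|^2}{\bar p_k}. \tag{8}
$$

Each term of $X(w)$ is at least $m(w)$. It therefore suffices to prove $\sum_ke_k\ge\gamma$.

Suppose $F>1/4$. Keeping only the component perpendicular to $G$ gives

$$
|z_k-G\bar p_k|^2\ge\frac{(\operatorname{Im}\overline Gz_k)^2}F=\frac{(\sigma a_k-T)^2}{16F}.
$$

By (6) and $\sum_ka_k=\Sigma$,

$$
\sum_k(\sigma a_k-T)^2=\sigma^2\Sigma^2-2\sigma\Sigma T+(3-2\sigma^2)T^2.
$$

Divide by $\Sigma$ and sum over outcomes. With $W=\sum_oT^2/\Sigma$, this gives

$$
\sum_ke_k\ge\frac{\sigma^2+(3-2\sigma^2)W}{16F}.
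$$

Cauchy–Schwarz and (5) give $W\ge\sigma^2/3$, while (6) gives $W\le1$. Evaluating at these endpoints,

$$
\sum_ke_k\ge(1-F)\min\Bigl\{\frac{4F-1}{6F},\frac1{4F}\Bigr\}.
$$

This is positive, and it is at least $(1-F)/4$ when $F\ge1/2$.

If $F=1/4$, then $4|z_k-G\bar p_k|^2=(\bar p_k-a_k)^2+T^2$. For a given outcome, order the labels so that $p_1\ge p_2\ge p_3$. Then $\bar p_1-a_1\ge p_1-p_2$ and $a_3-\bar p_3\ge p_2-p_3$. By (6),

$$
4\sum_k|z_k-G\bar p_k|^2\ge(p_1-p_2)^2+(p_2-p_3)^2+3T^2\ge\Sigma^2/6.
$$

Hence $\sum_ke_k\ge\sum_o\Sigma/24=1/8$. ∎

To keep these losses from accumulating, a policy must make $m$ decay faster than $F^t$. For $F<1/2$, Lemma 4.1(a) does so. The next step shows what prevents this when $F\ge1/2$.

### 5.3 The Loss from Removing a Hypothesis

Assume $F\ge1/2$, and put $\varepsilon=2F-1\ge0$ and $\nu=4F-1$. Define

$$
g_k(w)=\min(w_i,w_j)^{1-F}w_k^F,\qquad g(w)=\Bigl(\sum_{k=1}^3g_k(w)^{-1/\nu}\Bigr)^{-\nu}.
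$$

The function $g$ is a smoothed minimum of the $g_k$. By (7),

$$
g(w)\le w_{\rm mid}^{1-F}w_{\min}^F\le3\,X(w)^{1-F}m(w)^F. \tag{9}
$$

In particular, $g$ extends continuously by zero to the boundary.

**Lemma 5.2 (A common scale for two vertices).** *Let a nondegenerate triangle have sides $s_1\ge s_2\ge s_3$ and opposite angles $\theta_1,\theta_2,\theta_3$. Put $\Pi_1=s_2s_3$ and $\Pi_2=s_1s_3$. For every real $A$ there is $\lambda>0$ such that*

$$
2\lambda-\lambda^2/\Pi_i\ge\Pi_i\cos(\theta_i-A),\qquad i=1,2.
$$

*Proof.* With $d_i=\sqrt2\,|\sin\frac{\theta_i-A}2|$, the requirement is $|\lambda-\Pi_i|\le\Pi_id_i$. Mollweide's formula and $\theta_3\le\pi/3$ give

$$
0\le\Pi_2-\Pi_1=s_3^2\,\frac{\sin\frac{\theta_1-\theta_2}2}{\cos\frac{\theta_3}2}\le\frac2{\sqrt3}\,\Pi_1\sin\frac{\theta_1-\theta_2}2.
$$

Since $|\sin(x-y)|\le|\sin x|+|\sin y|$, the right side is at most $\Pi_1(d_1+d_2)\le\Pi_1d_1+\Pi_2d_2$. Some $\lambda\in[\Pi_1,\Pi_2]$ therefore meets both requirements. ∎

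**Proposition 5.3 (Bellman inequality for $g$).** *If $F\ge1/2$, then for every $w\ge0$ and every rank-one POVM,*

$$
\sum_og(w\circ p)\ge F\,g(w).
$$

*Proof.* Assume $w>0$. The numbers $\mu_k=(g(w)/g_k(w))^{1/\nu}$ sum to $1$ and do not depend on the outcome. We claim that every outcome satisfies

$$
\frac{g(w\circ p)}{g(w)}\ge\sum_k\mu_k\,\frac{\sigma|T|-\varepsilon a_k}2. \tag{10}
$$

By (5), the right side sums over outcomes to at least $(\sigma^2-\varepsilon)/2=F$. Thus (10) proves the proposition.

Both sides of (10) are continuous in the triangle, so we may assume it is nondegenerate. By symmetry we may label its sides $s_j=\sqrt{p_j}$ in decreasing order.

Put $R_k=g_k(p)$. Since $g_k(w\circ p)\ge g_k(w)R_k$,

$$
\frac{g(w\circ p)}{g(w)}\ge\Bigl(\sum_k\mu_kR_k^{-1/\nu}\Bigr)^{-\nu}.
$$

For $x,\lambda>0$, the weighted AM–GM inequality gives $x^{-\nu}\ge(\nu+1)\lambda-\nu\lambda^{1+1/\nu}x$. Hence, for every $\lambda>0$,

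$$
\frac{g(w\circ p)}{g(w)}\ge\sum_k\mu_k\Bigl[4F\lambda-\nu\lambda^{1+1/\nu}R_k^{-1/\nu}\Bigr]. \tag{11}
$$

As $\varepsilon^2+\sigma^2=4F^2$, there is an angle $A$ with $2F\cos A=\varepsilon$ and $2F\sin A=\sigma$. Take $\lambda$ from Lemma 5.2 for this angle.

Fix $k$, and let $i<j$ be the other two indices. Then $i\in\{1,2\}$, $\Pi_i=s_js_k$, and

$$
R_k=p_j^{1-F}p_k^F=\Pi_i^{2F}p_j^{-\varepsilon}.
$$

Since $2F+\varepsilon=\nu$ and $\varepsilon\ge0$, a second use of AM–GM gives

$$
\nu\lambda^{1+1/\nu}R_k^{-1/\nu}=\nu\Bigl(\frac{\lambda^2}{\Pi_i}\Bigr)^{2F/\nu}p_j^{\varepsilon/\nu}\le2F\frac{\lambda^2}{\Pi_i}+\varepsilon p_j.
$$

By Lemma 5.2, the $k$th bracket in (11) is therefore at least

$$
2F\,\Pi_i\cos(\theta_i-A)-\varepsilon p_j=\frac{\varepsilon a_i+\sigma|T|}2-\varepsilon p_j=\frac{\sigma|T|-\varepsilon a_k}2.
$$

Here we used $2\Pi_i\cos\theta_i=a_i$ and $2\Pi_i\sin\theta_i=|T|$. This proves (10). ∎

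Together with (9), the proposition says that a policy can suppress $m$ below its natural scale $F^t$ only by inflating $X$.

### 5.4 Finite-Horizon Error Bound

**Theorem 5.4 (Three-state lower bound).** *For an equilateral qubit triple with fidelity $F\ge1/2$, every policy of horizon $H\ge1$ satisfies*

$$
\sum_{j=1}^3P_j(\mathrm{err})\ge\frac1{486}\bigl((1-F)H\bigr)^FF^H.
$$

*Proof.* By adding measurements whose outcomes are ignored, assume that exactly $H$ copies are measured. For a function $\Phi$, write

$$
\langle\Phi\rangle_t=F^{-t}\sum_{|v|=t}\Phi(w(v)),
$$

and put $K=\langle X\rangle_H$. Lemma 5.1 gives $\langle X\rangle_{t+1}\ge\langle X\rangle_t+\gamma\langle m\rangle_t$. Consequently,

$$
\langle X\rangle_t\le K\quad(t\le H),\qquad K\ge\gamma\sum_{t<H}\langle m\rangle_t. \tag{12}
$$

Proposition 5.3, inequality (9) and Hölder's inequality give

$$
3^{-\nu}=g(1,1,1)\le\langle g\rangle_t\le3K^{1-F}\langle m\rangle_t^F.
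$$

Since $\nu+1=4F$, this says $\langle m\rangle_t\ge K^{-(1-F)/F}/81$. Substituting into (12) with $\gamma=(1-F)/4$,

$$
K\ge\Bigl(\frac{(1-F)H}{324}\Bigr)^F\ge\frac{((1-F)H)^F}{324}.
$$

At each terminal history, any declaration contributes at least $w_{\rm mid}+w_{\min}$ to the sum of the errors. By (7),

$$
\sum_jP_j(\mathrm{err})\ge\tfrac23KF^H, \tag{13}
$$

and the claim follows. ∎

**Remark 5.5.** The proof also covers POVMs with general outcome spaces. A compressed POVM has a $2\times2$ matrix density with respect to its trace measure. After refining this density into rank-one parts, the sums over outcomes become integrals and the inequalities are unchanged.

## 6 Total Loss Bound and the Value of Quantum Memory

**Theorem 6.1 (Order of the optimal loss).** *For every ensemble and prior as in Section 2, uniformly over $H\ge1$ and $c\in[0,1]$,*

$$
L_H(c)\asymp H^\kappa F^H+\sqrt{cHF^H}+c.
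$$

*Proof.* For the upper bound, apply Theorem 4.4 to the full ensemble with $n=H$ and $K=1+\sqrt{cHF^{-H}}$. The error is $O(H^\kappa F^H+\sqrt{cHF^H})$. The expected cost is $O(c+cH/K)=O(c+\sqrt{cHF^H})$.

If $\kappa=0$, the lower bound is Proposition 3.1. If $\kappa=F$, Theorem 5.4 applied to a critical triple supplies the remaining term. ∎

**Corollary 6.2 (Comparison with collective measurements).** *At $c=0$, the ratio of the optimal single-copy error to the optimal collective error is $\Theta(H^\kappa)$. Adaptive measurements on two copies at a time achieve the collective error up to a constant factor for every pure ensemble.*

*Proof.* Any three of the vectors $\psi_i^{\otimes2}$ are linearly independent. Indeed, for distinct $i,j,k$, choose $\chi_j\perp\psi_j$ and $\chi_k\perp\psi_k$, neither orthogonal to $\psi_i$. Then $\chi_j\otimes\chi_k$ is orthogonal to $\psi_j^{\otimes2}$ and $\psi_k^{\otimes2}$ but not to $\psi_i^{\otimes2}$.

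The doubled ensemble thus has no critical triple. Theorem 6.1 gives it error $O(F^{2\lfloor H/2\rfloor})=O(F^H)$. Conversely, by Helstrom's bound [1], any collective measurement has errors summing to at least $1-\sqrt{1-F^H}\ge F^H/2$ on a pair of fidelity $F$. The collective error is therefore $\Theta(F^H)$, and both claims follow. ∎

A critical triple requires exact equalities, so a generic ensemble has $\kappa=0$. Both alternatives occur among the standard symmetric ensembles.

| Qubit ensemble | $F$ | Critical triple | Order of $L_H(0)$ |
|---|---|---|---|
| Trine | $1/4$ | no | $4^{-H}$ |
| Tetrahedron | $1/3$ | no | $3^{-H}$ |
| BB84 states | $1/2$ | no | $2^{-H}$ |
| Six Pauli eigenstates | $1/2$ | yes | $\sqrt H\,2^{-H}$ |
| Icosahedron | $(5+\sqrt5)/10$ | yes | $H^FF^H$ |

## 7 Working Example: Trine State Discrimination Case

Let $\omega=e^{2\pi\mathrm i/3}$, and consider

$$
\psi_j=\cos\tfrac\theta2\,|0\rangle+\omega^j\sin\tfrac\theta2\,|1\rangle,\qquad 0<\theta\le\pi/2.
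$$

Here $F=1-\frac34\sin^2\theta$, and $\theta=\pi/2$ is the equatorial trine studied in [2]. As the states move toward the pole, $\kappa$ stays at $0$ while $\sin^2\theta>2/3$. It jumps to $1/2$ at $\sin^2\theta=2/3$ and then increases continuously toward $1$.

On the equator, the triangle representation also gives the leading constant. The policy below is the known optimal one-way strategy for two copies [11], continued to horizon $H$.

**Proposition 7.1 (Equatorial trine).** *For $\theta=\pi/2$ and the uniform prior,*

$$
4^{-H}\le L_H(0)\le\tfrac12\bigl(1-\sqrt{1-4^{1-H}}\bigr).
$$

*In particular, $4^HL_H(0)\to1$.*

*Proof.* The measurement $\{\frac23|\psi_j^\perp\rangle\langle\psi_j^\perp|\}_j$ leaves two equally likely hypotheses. For two equally likely pure states of fidelity $F$, adaptive measurements on $n$ copies attain error $\frac12(1-\sqrt{1-F^n})$ [6]. Taking $n=H-1$ gives the upper bound.

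For the lower bound, use rank-one measurements and put

$$
\Gamma(w)=\frac{\sum_{i<j}w_iw_j}{\sum_kw_k}\le w_{\rm mid}+w_{\min}.
$$

Cauchy–Schwarz and (1), applied to each pair, give $\sum_o\Gamma(w\circ p)\ge\Gamma(w)/4$. At the first step, Heron's formula gives $\Gamma(p)\ge\Sigma/4$, so $\sum_o\Gamma(p)\ge3/4$. After $H$ steps the three errors therefore sum to at least $3\cdot4^{-H}$. ∎

The first measurement above has three outcomes. Restricting to projective measurements changes the order of the error.

**Proposition 7.2 (Projective measurements).** *For any equilateral triple in $\mathbb C^2$, the least error of an adaptive policy using only projective measurements on $\mathbb C^2$ is $\Theta(HF^H)$.*

*Proof.* The sequential testing policy of [3] is projective and has error $O(HF^H)$.

For the lower bound, we may assume every measurement is in an orthonormal basis. Its likelihood vectors are $p$ and $1-p$. For $w>0$, put $\mu_k=m(w)/w_k$. Then

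$$
\frac{m(w\circ p)+m(w\circ(1-p))}{m(w)}=\Bigl(\sum_k\frac{\mu_k}{p_k}\Bigr)^{-1}+\Bigl(\sum_k\frac{\mu_k}{1-p_k}\Bigr)^{-1}.
$$

Write the middle value among the $p_k$ as a convex combination of the two extreme values, and transfer its weight $\mu_k$ to them accordingly. By convexity of $1/x$ and $1/(1-x)$, neither term increases. The resulting expression is a two-state sum of the form (8), so it is at least $F$.

Hence $\langle m\rangle_t\ge m(1,1,1)=1/3$ for every $t$. Inequalities (12) and (13) hold for all $F\ge1/4$. They give $\sum_jP_j(\mathrm{err})\ge\frac29\gamma HF^H$. ∎

## 8 Working Example: Ternary Coherent-State Case

Consider the equally likely coherent states $|\omega^j\alpha\rangle$, $j=1,2,3$, with mean photon number $\bar n=|\alpha|^2$. Cutting the pulse into $N$ equal time slices gives $|\omega^j\alpha/\sqrt N\rangle^{\otimes N}$.

Call a receiver *instantaneous* if, for every $N$, it can be realized by measuring these slices in order with only classical memory between them. As observed in [15], this class contains the Dolinar-like receivers, which use coherent displacement, photon counting and feedback. That work found numerically that their error exceeds $1.5$ times the Helstrom error for $1.6\le\bar n\le2$. Because Theorem 5.4 is uniform in $F$, it determines the growth of this ratio.

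**Theorem 8.1 (Ternary phase-shift keying).** *The infimum $P^*(\bar n)$ of the error over instantaneous receivers satisfies*

$$
\frac{\bar n}{486}\,e^{-3\bar n}\le P^*(\bar n)\le\Bigl(\bar n+\frac23\Bigr)e^{-3\bar n}.
$$

*The upper bound is attained by a Dolinar-like receiver. The ratio of $P^*(\bar n)$ to the Helstrom error is $\Theta(\bar n)$ as $\bar n\to\infty$.*

*Proof.* Put $x=\bar n/N$ and

$$
\phi_j=\frac{|0\rangle+\omega^j\alpha N^{-1/2}|1\rangle}{\sqrt{1+x}}.
$$

The fidelity between $\phi_j^{\otimes N}$ and the sliced pulse is $e^{-\bar n}(1+x)^N$, which tends to $1$ as $N\to\infty$. Substituting $\phi_j^{\otimes N}$ for the pulse therefore changes every error probability by $o(1)$.

The $\phi_j$ form an equilateral qubit triple of fidelity $F_N=1-3x/(1+x)^2$. Thus

$$
F_N\to1,\qquad N(1-F_N)\to3\bar n,\qquad F_N^N\to e^{-3\bar n}.
$$

Apply Theorem 5.4 and Remark 5.5 with $H=N$, divide by $3$, and let $N\to\infty$. This proves the lower bound.

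For the upper bound, use sequential nulling [3, 9]. Displace the current hypothesis to vacuum, pass to the next hypothesis at each click, and declare the current one at the end. While a wrong hypothesis is nulled, clicks are Poisson with rate $3\bar n$ per pulse duration. The three error probabilities are $0$, $e^{-3\bar n}$ and $(1+3\bar n)e^{-3\bar n}$, and their average is the stated bound.

Finally, the pairwise fidelity is $e^{-3\bar n}$, so the Helstrom error is at least a constant times $e^{-3\bar n}$. The pulse also yields $\lfloor\bar n\rfloor$ copies of a ternary signal with mean photon number one. These three signals are linearly independent and have fidelity $e^{-3}$. Theorem 6.1 thus gives a measurement with error $O(e^{-3\bar n})$. ∎

Sequential nulling is therefore optimal in its class up to a constant factor. The constant $486$ is not optimized, and the numerical bound of [15] remains stronger at small photon numbers.

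## 9 Conclusion

We determined the order of the Bellman loss of sequential QSD for every finite pure ensemble, uniformly in the horizon and the measurement cost. Exclusion measurements reduce any ensemble to at most three hypotheses at a constant-factor price. At zero cost, the only obstruction to matching collective measurements up to a constant is an equilateral qubit triple at the largest fidelity $F\ge1/2$. It multiplies the error by a factor of order $H^F$.

Two questions remain. We have not determined whether $L_H(0)/(H^FF^H)$ converges for a critical ensemble. Our policy for such ensembles also uses measurements of decreasing strength, and we do not know whether one finite measurement library can attain the order $H^FF^H$ at all horizons.

## References

[1] C. W. Helstrom, *Quantum Detection and Estimation Theory*, Academic Press, 1976.

[2] J. Jeong, D. Ji, H. Jang and K. Jeong, Projected dynamic programming for sequential quantum state discrimination, arXiv:2604.15393 (2026).

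[3] R. Nair, S. Guha and S.-H. Tan, Phys. Rev. A 89, 032318 (2014); arXiv:1212.2048.

[4] C. A. Fuchs and C. M. Caves, Mathematical techniques for quantum communication theory, Open Syst. Inf. Dyn. 3, 345 (1995).

[5] D. Brody and B. Meister, Minimum decision cost for quantum ensembles, Phys. Rev. Lett. 76, 1 (1996).

[6] A. Acín, E. Bagan, M. Baig, Ll. Masanes and R. Muñoz-Tapia, Multiple-copy two-state discrimination with individual measurements, Phys. Rev. A 71, 032338 (2005).

[7] M. Nussbaum and A. Szkoła, Asymptotically optimal discrimination between pure quantum states, TQC 2010, Lecture Notes in Comput. Sci. 6519, 1 (2011).

[8] H.-C. Cheng and P.-C. Liu, Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics, arXiv:2606.06246 (2026).

[9] R. S. Bondurant, Near-quantum optimum receivers for the phase-quadrature coherent-state channel, Opt. Lett. 18, 1896 (1993).

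[10] A. Peres and W. K. Wootters, Optimal detection of quantum information, Phys. Rev. Lett. 66, 1119 (1991).

[11] E. Chitambar and M.-H. Hsieh, A return to the optimal detection of quantum information, arXiv:1304.1555 (2013).

[12] S. Croke, S. M. Barnett and G. Weir, Optimal sequential measurements for bipartite state discrimination, Phys. Rev. A 95, 052308 (2017).

[13] T. Achenbach, L. Leppäjärvi, H. Lee and T. Heinosaari, Nonclassical traits in multi-copy state discrimination, arXiv:2604.26647 (2026).

[14] A. C. R. Dutra, T.-A. Ohst, H.-C. Nguyen and O. Gühne, Structure of quantum measurements implementable with one round of classical communication, arXiv:2510.09381 (2025).

[15] K. Nakahira, K. Kato and T. S. Usuda, Optimal discrimination of optical coherent states cannot always be realized by interfering with coherent light, photon counting, and feedback, arXiv:1706.02125 (2017).

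[16] E. Martínez Vargas, C. Hirche, G. Sentís, M. Skotiniotis, M. Carrizo, R. Muñoz-Tapia and J. Calsamiglia, Quantum sequential hypothesis testing, Phys. Rev. Lett. 126, 180502 (2021).

[17] G. Jaeger and A. Shimony, Optimal distinction between two non-orthogonal quantum states, Phys. Lett. A 197, 83 (1995).
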